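# Hybrid RL under Partial Coverage: Optimal Regret and Sub-optimality Gap from One Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with $N_0$ offline trajectories and $N_1$ online episodes. Huang et al. (2025) showed that warm-started optimism attains the better of an offline rate and an online rate. We strengthen their unified theorems so that online learning pays only for what the offline data leave uncovered. For tabular MDPs with $S$ states, $A$ actions and horizon $H$, one run of an efficient algorithm has regret $\tilde O(H\sqrt{DN_1})$ and returns a policy with sub-optimality gap

$$\tilde O\Big(\sqrt{H^3SC_G/N_0}+H\sqrt{\alpha_G D/N_1}\Big).$$

Here $G$ is any set of state-action pairs, $C_G$ is the single-policy concentrability on $G$, and $\alpha_G$ is the probability that the optimal policy leaves $G$. The quantity $D\le SAH$ measures how much of the MDP remains to be explored. Both bounds hold at every sample size and have variance-dependent refinements. We prove lower bounds matching the regret and the online term of the gap. We also give an instance on which the algorithm of Huang et al. has gap $\Omega(N_1^{-1/2})$ and ours has gap $\tilde O(N_1^{-3/4})$.

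## 1 Introduction

Online RL can learn a good policy from scratch, but it loses reward while exploring. Offline RL avoids this loss, but it needs data that cover an optimal policy. In tabular MDPs the minimax rates of both problems are known at all sample sizes (Zhang et al., 2024; Li et al., 2024). *Hybrid RL* uses both sources, and is judged by the regret of the online phase and by the sub-optimality gap of the final policy.

Existing guarantees come in two kinds. Huang et al. (2025) and Wu et al. (2026) control both metrics by playing optimistically on the pooled data and returning a pessimistic policy. Their worst-case gap bounds are, up to constants, the minimum of an offline bound and an online bound. If the data miss even a small part of the optimal policy, these bounds can fall back to the online rate.

Li et al. (2023) obtain a gap that shrinks with the uncovered part. However, their exploration ignores rewards and has no regret guarantee. It also needs a polynomial burn-in, and it pays for all $SAH$ state-action pairs however many are already covered. Tan et al. (2024) treat the two metrics with two different algorithms. This leaves the following question.

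> *Can a single run have optimal regret and also return a policy that is optimal under partial coverage?*

We show that it can. Our contributions are as follows.

- **A stronger unified theorem.** We alternate optimism with the most informative policy that may still be optimal. This retains both guarantees of Huang et al. and multiplies the online term of the gap by the square root of the uncovered mass (Theorems 3.1 and 3.2).
- **Optimal tabular rates.** Our main result, Theorem 4.1, bounds both metrics in terms of the variances and offline coverage of individual state-action pairs. It has no burn-in and needs no knowledge of the behavior policy. It sharpens the gap of Li et al. (2023) when $N_0\ge N_1$. When $N_1\ge N_0\ge HSA^2$, Theorem 4.3 attains their gap together with minimax regret.
- **Lower bounds.** We prove a lower bound for every behavior policy on a family of MDPs (Theorem 5.1). We also show that the algorithm of Huang et al. misses our gap by a power of $N_1$, so a better analysis of it would not suffice (Theorem 5.2).

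| | Sub-optimality gap | Regret |
|---|---|---|
| Huang et al. (2025) | $\sqrt{\frac{H^4SA}{N_0/\mathtt C(\pi^*\mid\rho)+N_1}}$ | $N_1\sqrt{\frac{H^4SA}{N_0/\mathtt C(\pi^{-\varepsilon}\mid\rho)+N_1}}$ |
| Wu et al. (2026) | $\sqrt{\frac{H^3S}{N_0/C_{\mathcal Z}+N_1/A}}$ | $N_1\sqrt{H^3/\tau}$ |
| Li et al. (2023), after burn-in | $\sqrt{\frac{H^3SC_G}{N_0+N_1}}+H\sqrt{\frac{\bar\alpha_G SAH}{N_1}}$ | none |
| **Corollary 4.2**, all $N_0,N_1$ | $\sqrt{\frac{H^3SC_G}{N_0}}+H\sqrt{\frac{\alpha_G D}{N_1}}$ | $H\sqrt{DN_1}$ |
| **Theorem 4.3**, $N_1\ge N_0\ge HSA^2$ | $\sqrt{\frac{H^3SC_G}{N_0+N_1}}+H\sqrt{\frac{\alpha_G SAH}{N_1}}$ | $\sqrt{H^3SAN_1}$ |

*Table 1. Tabular rates with step-dependent dynamics, omitting logarithms. Here $\bar\alpha_G=\min\{1,\sum_{z\notin G}d^*(z)\}\ge\alpha_G$, and $\tau$ is a water-filling level for which $D\le 2HN_1/\tau$. Section 4.1 defines the remaining quantities. Wu et al. assume step-independent dynamics, so we quote their no-shift bounds with $SH$ states.*

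Appendix A discusses related work and the ideas we borrow.

## 2 Problem Formulation

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The notation $\tilde O$ hides logarithms of the problem parameters and of $1/\delta$, where $\delta\in(0,1/2]$.

### 2.1 Preliminaries

We consider an episodic MDP with horizon $H$ and step-dependent dynamics, and we regard the step as part of the state. Let $\mathcal Z$ be the set of state-action pairs. Playing $z=(x,a)$ produces an outcome $(r,x')\sim P_z$ with $r\in[0,1]$. For a function $f$ of the outcome, $P_zf$ is its mean and $s_z(f)$ its standard deviation. Functions of the state are evaluated at $x'$ and vanish after step $H$.

A policy is a Markov policy, or a mixture of Markov policies drawn at the start of an episode. Its expected return is $V^\pi$, and it visits $z$ with probability $d^\pi(z)$. The optimal value functions are $V^*(x)$ and $Q^*(z)$. We fix a deterministic policy $\pi^*$ that is optimal from every state, and write $d^*=d^{\pi^*}$.

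### 2.2 Hybrid Learning

The learner receives a set $\mathcal D_0$ of $N_0$ independent trajectories from an unknown Markov policy $\rho$. It then plays $\pi_1,\dots,\pi_{N_1}$ adaptively and outputs $\hat\pi$. The two metrics are

$$\text{Sub-opt}(\hat\pi)=V^{\pi^*}-V^{\hat\pi},\qquad \text{Regret}(N_1)=\sum_{t=1}^{N_1}\text{Sub-opt}(\pi_t).$$

Let $N=N_0+N_1$. To avoid rounding, we take $N_1$ to be a positive multiple of $6$.

## 3 A Unified Framework for Partial Coverage

### 3.1 The Framework

**Oracle.** From $\mathcal D_0$ and the first $t-1$ online episodes, an oracle computes for each policy an estimate $\hat V_t^\pi$, an uncertainty $U_t^\pi$ and a *leverage* $I_t^\pi$. We assume that with probability at least $1-\delta$, for all $\pi$ and all $t\le N_1+1$,

$$|\hat V_t^\pi-V^\pi|\le U_t^\pi\le\sqrt{I_t^\pi},\qquad U_t^\pi\text{ and }I_t^\pi\text{ are non-increasing in }t.\tag{1}$$

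The choice $I=U^2$ gives the oracle of Huang et al. A more useful choice takes $U$ to be an expected bonus and $I$ the expected squared bonus. The leverage then registers states that are reached rarely but known poorly.

**Algorithm 1.**

1. At odd $t$, play a maximizer of $\hat V_t^\pi+U_t^\pi$.
2. At even $t$, call $\pi$ *plausible* if $\hat V_t^\pi+U_t^\pi\ge\max_{\pi'}(\hat V_t^{\pi'}-U_t^{\pi'})$. Play a plausible policy with the largest $I_t^\pi$.
3. Output a maximizer $\hat\pi$ of $\hat V_{N_1+1}^\pi-U_{N_1+1}^\pi$.

### 3.2 Theoretical Analysis

**Definition 3.1 (Partial coverage).** The optimal policy is *$(b,\alpha)$-covered* if $U_t^{\pi^*}\le b+\sqrt{\alpha I_t^{\pi^*}}$ for all $t$.

Typically $b$ is the offline uncertainty on a covered region, and $\alpha$ is the probability of the rest. Let $\Gamma=\sum_{t\le N_1}I_t^{\pi_t}$. Let $\Gamma_\varepsilon$ be the same sum restricted to episodes with $\text{Sub-opt}(\pi_t)>\varepsilon$.

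**Theorem 3.1.** *On the event (1), whenever $\pi^*$ is $(b,\alpha)$-covered,*

$$\text{Sub-opt}(\hat\pi)\le 2b+2\sqrt{2\alpha\Gamma/N_1}.$$

**Theorem 3.2.** *On the event (1), for every $\varepsilon\ge0$,*

$$\text{Regret}(N_1)\le\min\Big\{6\sum_{t\le N_1}U_t^{\pi_t},\ \ N_1\varepsilon+4\sqrt{N_1\Gamma_\varepsilon}\Big\}.$$

**Remark 3.1.** Take $I=U^2$. The assumptions of Huang et al. give $U_1^\pi=\tilde O(C_{\mathtt{Alg}}\sqrt{\mathtt C(\pi|\rho)/N_0})$, where $\mathtt C$ is their concentrability coefficient. Their eluder condition, applied to the policies played here, reads $\Gamma\le C_{\mathtt{Alg}}^2$.

The pairs $(U_1^{\pi^*},0)$ and $(0,1)$ always satisfy Definition 3.1, and together they give the gap theorem of Huang et al. Bounding $\Gamma_\varepsilon$ both by $\Gamma$ and term by term gives their regret theorem. Pairs with $0<\alpha<1$ give new bounds.

Their gap proof uses $U_t^{\pi^*}\le U_t^{\pi_t}$, which optimism alone does not ensure. Our even episodes enforce this inequality.

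## 4 Examples

### 4.1 Tabular MDPs

Suppose there are at most $S$ states per step and at most $A$ actions, so that $|\mathcal Z|\le SAH$. The initial state $x_1$ is fixed. A random initial state is handled by prepending a step with one action. Put

$$\sigma_z=s_z(r+V^*),\qquad n_\rho(z)=1+N_0d^\rho(z),\qquad L=\log(2SAHN/\delta).$$

The *residual dimension* and *residual width* are

$$D=\max_\mu\sum_z\frac{N_1d^\mu(z)}{n_\rho(z)+N_1d^\mu(z)},\qquad W=\max_\mu\sum_z\frac{N_1d^\mu(z)\,\sigma_z}{\sqrt{n_\rho(z)+N_1d^\mu(z)}},$$

where $\mu$ ranges over policies. A pair contributes little to $D$ if no policy can visit it online as often as $\rho$ did offline. For $G\subseteq\mathcal Z$, let $\alpha_G$ be the probability that $\pi^*$ visits a pair outside $G$, and define

$$\mathrm{Off}(G)=\sum_{z\in G}d^*(z)\Big(\frac{\sigma_z}{\sqrt{n_\rho(z)}}+\frac H{n_\rho(z)}\Big),\qquad v_G=\sum_{z\notin G}d^*(z)\sigma_z^2,$$

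$$C_G=\max\Big\{1,\ \max_{z\in G:\,d^*(z)>0}\frac{d^*(z)}{d^\rho(z)}\Big\}.$$

Confidence bounds that hold for all policies at once would cost extra factors of $S$. Algorithm 2 therefore follows the design of Algorithm 1 without assuming (1). It uses $\kappa=1/20$ and $\lambda=C_0L$, where $C_0$, and $C_1$ below, are large absolute constants. It also takes weights $w_z\ge1$, which all equal $1$ except in Theorem 4.3.

**Algorithm 2.**

*Initialization.* Split $\mathcal D_0$ into two equal halves, and let $N'_z$ count the visits to $z$ in the first. Set $n^0_z=\lfloor N'_z/8\rfloor$ if $N'_z\ge\lambda$, and $n^0_z=0$ otherwise. Put the first $n^0_z$ outcomes at $z$ from the second half into a buffer. (If there are too few, act arbitrarily.) Set $n_z=n_z^0$.

For each block $t=1,\dots,T=N_1/3$, do the following.

1. *Plan.* Let $\hat P_z$ be the empirical law of the first $n_z$ buffer entries, and $\hat s_z$ the standard deviation under it. Set $\ell_z=\min\{1,\lambda/n_z\}$ and $p_z=\min\{1,w_z\ell_z\}$. By backward induction compute
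$$Q^\pm(z)=\pm3Hp_z+(1-p_z)\Big[\hat P_z(r+V^\pm)\pm\kappa\sqrt{\ell_z}\,\hat s_z(r+V^\pm)\Big],\qquad V^\pm(x)=\max_aQ^\pm(x,a).$$
Terms multiplied by $1-p_z=0$ are omitted throughout. Let $\pi^\pm$ be the greedy policies. Put $g_z=V^+(x)-Q^+(z)$ and $\omega=\max\{0,V^+(x_1)-V^-(x_1)\}$.

2. *Choose a probe.* Let $\hat J^\pi[c]$ be the expected total of a cost $c$ along $\pi$ under $\hat P$, when the episode stops with probability $p_z$ after paying $c_z$. For each power of two $\gamma\in[1,80HN]$, compute a maximizer $\pi^\gamma$ of $\hat J^\pi[\gamma p-g]$ by backward induction with fixed tie-breaking. Put $\vartheta_\gamma=\min\{1,\omega/\hat J^{\pi^\gamma}[g]\}$, read as $1$ if the denominator is zero. Choose $\gamma$ to maximize $\vartheta_\gamma\hat J^{\pi^\gamma}[p]$. The probe $\pi^\circ$ equals $\pi^\gamma$ with probability $\vartheta_\gamma$, and $\pi^+$ otherwise.

3. *Play.* Run $\pi^+$, $\pi^\circ$ and $\pi^-$ once each. At each visited $z$, append the outcome to its buffer and then *cut* the episode with probability $p_z$. After a cut, finish the episode without recording it.

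4. *Refresh.* For each $z$ at which a cut occurred, set $n_z$ to the size of its buffer.

*Output.* Let $K$ be the total number of cuts, and let subscripts denote blocks. Give $\pi^-_1$ the score $V_1^-(x_1)$. Give the uniform mixture of $\pi^-_1,\dots,\pi^-_T$ the score $\frac1T\sum_tV_t^-(x_1)-C_1L^2H(K+1)/T$. Output the candidate with the higher score.

Each block takes $O(L)$ backward inductions. The probability of a cut serves as the leverage, and $\hat J^\pi[g]\le\omega$ serves as plausibility.

**Theorem 4.1.** *Let $w\equiv1$. For all $N_0$, $N_1$ and $\rho$, with probability $1-O(\delta)$, Algorithm 2 satisfies both*

$$\text{Regret}(N_1)\lesssim L^4\,(W+HD)$$

*and*

$$\text{Sub-opt}(\hat\pi)\lesssim L^4\min_{G\subseteq\mathcal Z}\Big\{\mathrm{Off}(G)+\sqrt{v_Gm_G}+Hm_G\Big\},\qquad m_G=\min\{\alpha_G,\,D/N_1\}.$$

**Corollary 4.2.** *On the same event, $\text{Regret}(N_1)=\tilde O(H\sqrt{DN_1})$, and for every $G$,*

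$$\text{Sub-opt}(\hat\pi)=\tilde O\Big(\sqrt{H^3SC_G/N_0}+H\min\big\{\alpha_G,\sqrt{\alpha_GD/N_1}\big\}\Big).$$

*Suppose also that every policy $\pi$ enters a set $B\subseteq\mathcal Z$ with probability at most $\alpha$, and satisfies $d^\pi\le C_{\rm all}\,d^\rho$ outside $B$. Then $D\le|B|+HSC_{\rm all}N_1/N_0$ and*

$$\text{Regret}(N_1)=\tilde O\Big(N_1\sqrt{H^3SC_{\rm all}/N_0}+H\sqrt{\alpha|B|N_1}+H|B|\Big).$$

**Comparison with Huang et al.** Their tabular analysis evaluates $\sqrt{\mathtt C(\pi|\rho)}$ as the ratio of $\sum_zd^\pi(z)/\sqrt{n_\rho(z)}$ to the same sum for $\rho$. (We use $n_\rho$ in place of their realized counts.) The denominator is at most $H\sqrt{SA/N_0}$. Hence

$$\mathrm{Off}(\mathcal Z)\le2\sqrt{H^4SA\,\mathtt C(\pi^*|\rho)/N_0},\qquad W+HD\le2N_1\max_\pi\sqrt{H^4SA\,\mathtt C(\pi|\rho)/N_0}.$$

Unless all policies are $2\varepsilon$-optimal, averaging occupancies with a worst policy shows that $\max_\pi\mathtt C(\pi|\rho)\le4\mathtt C(\pi^{-\varepsilon}|\rho)$. Also, $D\le SAH$ improves their online rates by $\sqrt H$. So Theorem 4.1 implies both of their tabular bounds.

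**Comparison with other regret bounds.** The level $\tau$ of Wu et al., with expected counts, solves $\sum_z(\tau-N_0d^\rho(z))_+=HN_1$. Since $m/(n+m)\le(m+(\tau-n)_+)/\tau$, we have $D\le2HN_1/\tau$. Thus $H\sqrt{DN_1}$ is at most their rate in Table 1, up to a constant. The bound $W+HD$ gains further when uncovered pairs are hard to reach or have small variance.

Tan et al. (2024) have the online term $\sqrt{H^3SA\,d_{\rm on}N_1}$ when there are $d_{\rm on}$ uncovered pairs per step. Taking $|B|\le Hd_{\rm on}$ removes the factor $SA$.

When $N_1\gg N_0$, the offline data can still indicate where to explore. Li et al. (2023) use this by imitating $\rho$, which can cost linear regret. We use the weights instead.

**Theorem 4.3.** *Suppose $N_1\ge N_0\ge HSA^2$. Compute weights from half of $\mathcal D_0$ as in Appendix C.6, and run Algorithm 2 on the other half. With probability $1-O(\delta)$, the regret is $\tilde O(W+H^2SA)\le\tilde O(\sqrt{H^3SAN_1})$, and for every $G$,*

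$$\text{Sub-opt}(\hat\pi)=\tilde O\bigg(\sqrt{\frac{H^3SC_G}{N_0+N_1}}+\sqrt{\frac{H^3SA\,\alpha_G}{N_1}}\bigg).$$

### 4.2 Linear Contextual Bandits

Let $H=1$ and draw contexts independently. Rewards have mean $\phi(x,a)^\top\theta^*$ and $1$-sub-Gaussian noise, where $\phi$ and $\theta^*$ lie in the unit ball of $\mathbb R^d$. As in Huang et al., the oracle may take expectations over the context distribution.

Let $\Lambda_t$ be the identity plus the Gram matrix of all data before episode $t$, and let $\hat\theta_t$ be the ridge estimate. For some $\beta=\tilde O(\sqrt d)$, with probability $1-\delta$ we have $\|\hat\theta_t-\theta^*\|_{\Lambda_t}\le\beta$ for all $t\le N_1+1$ (Abbasi-Yadkori et al., 2011, Theorem 2). Take

$$\hat V_t^\pi=\mathbb E_\pi[\phi]^\top\hat\theta_t,\qquad U_t^\pi=\beta\|\mathbb E_\pi\phi\|_{\Lambda_t^{-1}},\qquad I_t^\pi=\beta^2\,\mathbb E_\pi\|\phi\|^2_{\Lambda_t^{-1}}.$$

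**Corollary 4.4.** *Let $d_{\rm res}=\log(\det\Lambda_{N_1+1}/\det\Lambda_1)+\log(1/\delta)=\tilde O(d)$. With probability $1-2\delta$, Algorithm 1 satisfies, for every set $G$ of contexts,*

$$\text{Sub-opt}(\hat\pi)\lesssim\beta\big\|\mathbb E_{\pi^*}[\phi\,\mathbf 1\{x\in G\}]\big\|_{\Lambda_1^{-1}}+\beta\sqrt{\Pr(x\notin G)\,d_{\rm res}/N_1},$$

$$\text{Regret}(N_1)\lesssim\beta\min\Big\{\sqrt{d_{\rm res}N_1},\ N_1\max_\pi\|\mathbb E_\pi\phi\|_{\Lambda_1^{-1}}\Big\}.$$

## 5 Lower Bounds

Let $H,S\ge4$ and $A\ge2$. Each step has a *hub*, a *good* state and a *bad* state. The other $S-3$ states at steps $2,\dots,\lfloor H/2\rfloor+1$ are called *cells*. Fix masses $\nu_c\ge0$ on the cells with $\sum_c\nu_c\le1$.

An episode starts at the hub. Whatever the actions, it moves to cell $c$ with overall probability $\nu_c$, and otherwise it stays at the hub. In cell $c$, action $a$ leads to the good state with probability $\frac12+\theta_{c,a}$, and to the bad state otherwise. These two states are absorbing. The reward is $1$ in the good state and $0$ elsewhere. Let $\mathfrak M(\nu)$ be the family of these MDPs with all $\theta_{c,a}\in[0,1/10]$.

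**Theorem 5.1.** *(a) For every $\nu,\rho,N_0,N_1$ and every algorithm, each of $\mathbb E\,\text{Sub-opt}(\hat\pi)$ and $\mathbb E\,\text{Regret}(N_1)/N_1$ is, on some MDP in $\mathfrak M(\nu)$, at least*

$$\frac H{320}\max_\mu\sum_{z\text{ in a cell}}\frac{d^\mu(z)}{\sqrt{n_\rho(z)+N_1d^\mu(z)}}.$$

*(b) Fix $N_1$, $\alpha\in(0,1]$ and $0<D_0\le SAH/24$. Let $G$ be the set of pairs outside the cells. For all large $N_0$ there are $\nu$ and $\rho$ such that $D\le2D_0$, $\alpha_G=\alpha$ and $C_G\le2A$ throughout $\mathfrak M(\nu)$, and the bound in (a) is at least*

$$\frac H{600}\min\big\{\alpha,\sqrt{\alpha D_0/N_1}\big\}.$$

Part (a) matches the cells' contribution to $W+HD$ for every behavior policy. The cells are the only unknown part of the family. Part (b) matches the online term of the gap in Corollary 4.2, and with $\alpha=1$ it matches the regret. The offline term is the known minimax rate (Xie et al., 2021; Li et al., 2024).

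The next result concerns the tabular algorithm of Huang et al. It plays a policy that maximizes the empirical value plus the expected sum of bonuses $\beta/\sqrt{\text{count}}$, with counts taken over the pooled data. We read a zero count as one.

**Theorem 5.2.** *Let $H=S=A=2$, let $N_1$ be large, and let $N_0=N_1^2$. There are two MDPs and a behavior policy with the following properties. For any $\beta\ge1$ and any output rule, the algorithm of Huang et al. has expected gap at least $N_1^{-1/2}/32$ on one of the MDPs. On both, Algorithm 2 has expected gap $\tilde O(N_1^{-3/4})$ and expected regret $\tilde O(\sqrt{N_1})$.*

## 6 Conclusion

Low regret and optimal use of partial coverage are compatible. It suffices to spend a constant fraction of the episodes on informative policies that may still be optimal.

Some limitations remain. Our logarithmic factors are not optimized, and Algorithm 2 may output a mixture. We do not pool samples across steps when the dynamics are step-independent. Theorem 4.3 needs $N_0\ge HSA^2$, and we do not claim that Corollary 4.4 is optimal in $d$. The paper is theoretical and reports no experiments.

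## Appendix A. Related Works

**Offline RL.** Pessimism achieves minimax rates under single-policy concentrability (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). The leading term of $\mathrm{Off}(\mathcal Z)$ is the instance-dependent quantity of Yin and Wang (2021). Our initialization is the two-fold subsampling of Li et al. (2024).

**Online RL.** Our planning step combines three known devices: Bernstein bonuses (Azar et al., 2017), paired upper and lower value iteration (Zanette and Brunskill, 2019; Dann et al., 2019), and fictitious transitions to a rewarding state (Szita and Lőrincz, 2008). The quadratic potential in Lemma C.2 resembles the one used by Lee and Oh (2025).

Zhang et al. (2024) removed the burn-in from online regret by a union bound over count profiles, and Lemma C.3 builds on that idea. Their union bound costs $\tilde O(SAH)$ in the exponent. We refresh only at cuts, which reduces the cost to $\tilde O(D+1)$.

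Exploring among policies that survive elimination is familiar from best-policy identification (Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023). Reward-agnostic exploration, on which Li et al. (2023) rely, still carries a burn-in in the improved bounds of Ridel and Cohen (2026). We avoid it by covering only $\pi^*$, and only in the empirical model.

**Hybrid RL.** Partial single-policy concentrability is due to Li et al. (2023). Splitting the state-action space in a regret analysis is due to Tan and Xu (2024), and was sharpened for linear MDPs by Tan et al. (2024). Song et al. (2023) and Wagenmaker and Pacchiano (2023) also treat function approximation. Wu et al. (2026) allow shifted dynamics and prove gap-dependent bounds, neither of which we consider. Wang et al. (2026) study fixed-confidence identification as $\delta\to0$.

**Hybrid bandits.** Cheung and Lyu (2024) give the water-filling rate for multi-armed bandits. Vijayan et al. (2026) and Chandak et al. (2026) treat linear bandits with a fixed action set, where their bounds can be sharper than Corollary 4.4. Our lower bound combines a standard bandit testing argument with a waiting state as in Domingues et al. (2021).

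## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1.** By (1), $\pi^*$ is always plausible. So for even $t$ we have $I_{N_1+1}^{\pi^*}\le I_t^{\pi^*}\le I_t^{\pi_t}$. Averaging gives $I_{N_1+1}^{\pi^*}\le2\Gamma/N_1$. With all estimates taken at time $N_1+1$,

$$V^{\hat\pi}\ge\hat V^{\hat\pi}-U^{\hat\pi}\ge\hat V^{\pi^*}-U^{\pi^*}\ge V^{\pi^*}-2U^{\pi^*}.$$

Definition 3.1 completes the proof. ∎

**Proof of Theorem 3.2.** For odd $t$, optimism gives $\text{Sub-opt}(\pi_t)\le2U_t^{\pi_t}$. For even $t$, plausibility gives $V^{\pi_t}+2U_t^{\pi_t}\ge V^{\pi'}-2U_t^{\pi'}$ for every $\pi'$.

Taking $\pi'=\pi_{t-1}$ yields $\text{Sub-opt}(\pi_t)\le2U_t^{\pi_t}+4U_{t-1}^{\pi_{t-1}}$, which proves the first bound. Taking $\pi'=\pi^*$ and using $I_t^{\pi^*}\le I_t^{\pi_t}$ yields $\text{Sub-opt}(\pi_t)\le4\sqrt{I_t^{\pi_t}}$. Cauchy–Schwarz over the episodes with gap above $\varepsilon$ proves the second bound. ∎

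## Appendix C. Proofs for Section 4

Write $f^*=r+V^*$, $\Delta_z=V^*(x)-Q^*(z)$ and $X^\pm=\pm(V^\pm-V^*)$. Define $J^\pi[c]$ as we defined $\hat J^\pi[c]$, but with $P$ in place of $\hat P$. Both are functions of the starting state, which is $x_1$ unless stated otherwise.

The gap of a policy is its expected sum of $\Delta$, and the expected sum after a cut is at most $H$. Therefore

$$\text{Sub-opt}(\pi)\le J^\pi[\Delta+Hp].\tag{2}$$

Sections C.1–C.4 allow arbitrary fixed weights. Note that $\ell_z\le p_z$, and that $p_z<1$ implies $n_z>\lambda$.

### C.1 Tools

Let $Y_i\in[0,1]$ be adapted, with conditional means $\mu_i$. Then with probability at least $1-2e^{-u}$, for all $k$,

$$\tfrac12\sum_{i\le k}\mu_i-u\le\sum_{i\le k}Y_i\le2\sum_{i\le k}\mu_i+u.\tag{3}$$

This is Ville's inequality for the supermartingales $\exp\sum(Y_i-2\mu_i)$ and $\exp\sum(\mu_i/2-Y_i)$.

For $n\ge2$ independent samples and a fixed $f$ with $|f|\le R$, each of the following fails with probability at most $2e^{-u}$:

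$$|\hat Pf-Pf|\le s(f)\sqrt{2u/n}+\frac{4Ru}{3n},\qquad\Big|\sqrt{\tfrac n{n-1}}\,\hat s(f)-s(f)\Big|\le2R\sqrt{\frac{2u}{n-1}}.$$

These are Bernstein's inequality and Theorem 10 of Maurer and Pontil (2009). Take $R=6H$ and $u=c_0\lambda y$, where $c_0$ is a small absolute constant. It follows that for fixed $n_z>\lambda$ and $y\ge1$, with probability at least $1-4e^{-c_0\lambda y}$,

$$|(\hat P_z-P_z)f|\le\kappa s_z(f)\sqrt{\ell_zy}+\kappa H\ell_zy,\qquad|\hat s_z(f)-s_z(f)|\le\kappa H\sqrt{\ell_zy}.\tag{4}$$

**Lemma C.1.** *(a) For any data, $|V^\pm|\le5H$ and $|X^\pm|\le6H$. For every policy and starting state, $0\le\hat J^\pi[g]\le5H$ and $0\le\hat J^\pi[p]\le1$.*

*(b) From any pair onward, the expected sum of $\sigma_z^2$ is at most $3H^2$ under any policy. From any state onward, it is at most $H^2$ under $\pi^*$.*

*Proof.* (a) We show by backward induction that $|V^\pm|\le R_h:=5H+1-h$ at step $h$. Given $|r+V^\pm|\le R_h$, Cauchy–Schwarz bounds the bracket defining $Q^\pm$ in absolute value by $\sqrt{1+\kappa^2\ell_z}\,R_h$. Hence

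$$|Q^\pm|\le3Hp_z+(1-p_z)R_h+\kappa^2p_zR_h/2\le R_h.$$

Next, $V^+\ge0$ and $V^+(x)\ge g_z+(1-p_z)\hat P_zV^+$ for every action, so $\hat J^\pi[g]\le V^+$. Finally, $\hat J^\pi[p]$ is a stopping probability.

(b) Let $Y_h\in[0,H]$ be the reward collected before step $h$ plus $V^*(x_h)$. Given the history through $z_h$, the variable $Y_{h+1}$ has mean $Y_h-\Delta_{z_h}$ and variance $\sigma_{z_h}^2$. So $\mathbb E\sigma_{z_h}^2\le\mathbb E[Y_{h+1}^2-Y_h^2+2H\Delta_{z_h}]$. Sum over $h$. The expected sum of $\Delta$ is at most $H$, and it is zero under $\pi^*$. ∎

**Lemma C.2 (Drift).** *Fix any transition kernels $\mathsf P_z$, any stopping probabilities $p_z$ and a Markov policy $\pi$. Let $\mathsf J^\pi$ be the corresponding expected total cost. Let $|X|\le6H$ and $a,b\ge0$. Suppose that for every state $x$ and every pair $z$ that $\pi$ may play at $x$,*

$$X(x)+a_z\le(1-p_z)\Big[\mathsf P_zX+\frac{\mathrm{Var}_{\mathsf P_z}(X)}{36H}\Big]+b_z.$$

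*Then $X+\frac12\mathsf J^\pi[a]\le\frac32\mathsf J^\pi[b]$ at every state.*

*Proof.* Let $\psi(y)=y+y^2/(24H)$. Its slope on $[-6H,6H]$ lies in $[\frac12,\frac32]$. Let $Y$ equal $0$ with probability $p_z$, and $X(x')$ otherwise. Its mean $m$ and variance $v\ge(1-p_z)\mathrm{Var}_{\mathsf P_z}(X)$ satisfy $X(x)-m\le v/(36H)+b_z-a_z$. By the mean value theorem,

$$\psi(X(x))\le\psi(m)+\frac v{24H}+\tfrac32b_z-\tfrac12a_z=(1-p_z)\mathsf P_z\psi(X)+\tfrac32b_z-\tfrac12a_z.$$

Iterate along $\pi$ and use $X\le\psi(X)$. ∎

### C.2 The Good Event

Fix $\eta\ge H$ independently of the data. Let $\ell^0_z=\min\{1,\lambda/n^0_z\}$ and

$$c_z=\min\Big\{\sigma_z\sqrt{\ell^0_z},\ \frac{\sigma_z^2}{\eta w_z}\Big\}.$$

Let $F(x)$ be the expected sum of $c$ along $\pi^*$ from $x$, in the true MDP and without cuts. By Lemma C.1(b), $0\le F\le H$.

The *test functions* of a block are $X^+$, $X^-$, and the functions $\hat J^{\pi^\gamma}[g]$ and $H\hat J^{\pi^\gamma}[p]$ for all $\gamma$ in the grid. There are $O(L)$ of them, and each is bounded by $6H$.

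Let $m_t(z)\le3$ be the conditional expected number of outcomes recorded at $z$ in block $t$, and let $M_t=\sum_{i\le t}m_i$. In block $t$ we thus have $(J^{\pi^+}+J^{\pi^\circ}+J^{\pi^-})[b]=\sum_zm_t(z)b_z$ for every cost $b$.

**Lemma C.3.** *With probability $1-O(\delta)$, all of the following hold.*

1. *The initialization succeeds, $n_z^0\le N_0d^\rho(z)$, and $n_\rho(z)\lesssim n^0_z+\lambda$.*
2. *In every block and at every $z$ with $n_z>\lambda$, (4) holds with $y=1$ for $f^*$ and for $F$.*
3. *There are numbers $\xi_z\ge0$, the same for all blocks, with $\sum_z\xi_z\le2(K+1)$, such that (4) holds with $y=1+\xi_z$ for every test function whenever $n_z>\lambda$. In block 1 it holds with $y=1$.*
4. *$\ell_{t,z}\lesssim L/(n_\rho(z)+M_t(z))$ for all $t,z$, and $K\le2\sum_{t,z}m_t(z)p_{t,z}+L$.*

*Proof.* Item 1 follows from (3) with $u=L$, applied to the visits to each $z$ in each half.

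Condition on the first half, which fixes $n^0$ and $F$. Give each $z$ an independent stack of i.i.d. outcomes. The first $n_z^0$ visits to $z$ in the second half read the first $n^0_z$ entries. Recorded online visits read the subsequent entries. All other visits use fresh draws.

Whether a visit reads the stack is decided before its outcome is seen, so this construction has the correct law. We analyze the process whose buffers always start with the first $n_z^0$ entries. It agrees with Algorithm 2 under item 1. Item 2 then follows from (4) and a union bound over $z$ and $n_z\le N$.

For item 3, call a sequence $\chi$ of $k\le N_1$ elements of $\mathcal Z\times\{1,\dots,N\}$ a *history*. Applying its entries to $n^0$ as successive refreshes gives $k+1$ count vectors. For a fixed count vector, the values of the test functions at step $h+1$ depend only on the stacks at steps after $h$, because all of them are computed by backward induction.

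Fix $\chi$. Let $\xi_z(\chi)$ be the least $\xi\ge0$ such that (4) holds at $z$ with $y=1+\xi$, for all count vectors of $\chi$ with $n_z>\lambda$ and all their test functions. Given the stacks after step $h$, the variables $\xi_z(\chi)$ at step $h$ are independent. For large $C_0$, their conditional tails satisfy

$$\Pr(\xi_z(\chi)>\xi)\le O(LN)\,e^{-c_0\lambda(1+\xi)}\le e^{-2L\xi}/|\mathcal Z|\qquad(\xi\ge0).$$

So the conditional mean of $e^{L\xi_z(\chi)}$ is at most $1+1/|\mathcal Z|$. Integrating out the stacks of step 1, then of step 2, and so on, gives

$$\mathbb E\exp\Big(L\sum_z\xi_z(\chi)\Big)\le e.$$

There are at most $e^{Lk}$ histories of length $k$. By Markov's inequality, the probability that some history has $\sum_z\xi_z(\chi)>2(k+1)$ is at most $\sum_ke^{Lk+1-2L(k+1)}=O(\delta)$. The realized history has length at most $K$, and we take its $\xi$. The claim for block 1 is a direct union bound for the fixed vector $n^0$.

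For item 4, suppose that $n_z=n$ after the initialization or a refresh. If $n\le\lambda$, the next recorded visit to $z$ is a cut. Otherwise, the probability that $n$ recorded visits pass without a cut is at most $(1-\lambda/n)^n\le e^{-\lambda}$. After a union bound, every buffer has size at most $2n_z$ at the start of every block.

By (3), this size is at least $n_z^0+M_{t-1}(z)/2-L$. Together with item 1, this gives $n_z+\lambda\gtrsim n_\rho(z)+M_t(z)$. Now use $\ell_z\le2\lambda/(n_z+\lambda)$. The bound on $K$ is (3) applied to the indicators of cuts. ∎

We work on this event from now on.

### C.3 Analysis of One Block

Put $u_z=\sigma_z\sqrt{\ell_z}+H(p_z+\ell_z\xi_z)$.

**Lemma C.4.** *In every block, $X^\pm\ge0$ and*

$$\text{Sub-opt}(\pi^+)+\text{Sub-opt}(\pi^\circ)+\text{Sub-opt}(\pi^-)\lesssim\sum_zm_t(z)u_z,\tag{5}$$

$$\text{Sub-opt}(\pi^-)\le2X^-(x_1)+2HJ^{\pi^-}[\ell\xi],\tag{6}$$

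$$X^-(x_1)\lesssim J^{\pi^*}[u],\tag{7}$$

$$X^-(x_1)\lesssim F(x_1)+\eta\,J^{\pi^\circ}[p+\ell\xi].\tag{8}$$

*In block 1 these also hold with $\xi=0$.*

*Proof.* Let $\mathcal T_zf=\hat P_zf+\kappa\sqrt{\ell_z}\,\hat s_z(f)$. We have $r+V^\pm=f^*\pm X^\pm$, and $\hat s_z$ is a seminorm. When $p_z<1$, (4) for $f^*$ therefore gives

$$|(\hat P_z-P_z)f^*|\le\kappa\sqrt{\ell_z}\,\big[\hat s_z(r+V^\pm)+\hat s_z(X^\pm)\big]+2\kappa H\ell_z,$$

$$|(\hat P_z-P_z)f^*|+\kappa\sqrt{\ell_z}\,\hat s_z(r+V^\pm)\le\kappa\sqrt{\ell_z}\,\hat s_z(X^\pm)+\sigma_z\sqrt{\ell_z}+H\ell_z.$$

Substitute these into the definition of $Q^\pm$ and use $0\le Q^*\le H$. For every $z$, including those with $p_z=1$, we get

$$\mp(Q^\pm-Q^*)(z)\le(1-p_z)\,\mathcal T_z(-X^\pm)-\tfrac32Hp_z,\tag{9}$$

$$\pm(Q^\pm-Q^*)(z)\le(1-p_z)\,\mathcal T_zX^\pm+\sigma_z\sqrt{\ell_z}+5Hp_z.\tag{10}$$

We use two bounds on $\mathcal T_z$, both for $p_z<1$. For every $f$, the AM–GM inequality gives

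$$\mathcal T_zf\le\hat P_zf+\frac{\hat s_z^2(f)}{72H}+\tfrac12H\ell_z.\tag{11}$$

If $f$ or $-f$ is a test function, (4) gives $\mathcal T_zf\le P_zf+2\kappa s_z(f)\sqrt{\ell_zy}+2\kappa H\ell_zy$ with $y=1+\xi_z$. Since $72\kappa^2+2\kappa\le\frac12$, AM–GM then gives

$$\hat P_zf\le\mathcal T_zf\le P_zf+\frac{s_z^2(f)}{72H}+\tfrac12H\ell_z(1+\xi_z).\tag{12}$$

With (11) we apply Lemma C.2 under $\hat P$. With (12) we apply it under $P$.

**Step 1: the value bounds are valid.** Along $\pi^*$ we have $-X^+(x)+g_z=(Q^*-Q^+)(z)$. By (9) and (11), Lemma C.2 applies with $X=-X^+$, $a=g+Hp$ and $b=0$. So $\hat J^{\pi^*}[g+Hp]\le2X^+$ at every state, and in particular $X^+\ge0$.

Along $\pi^-$ we have $-X^-(x)+\Delta_z=(Q^--Q^*)(z)$. The same argument gives $X^-\ge0$. Hence $\omega=X^+(x_1)+X^-(x_1)$, and

$$\hat J^{\pi^*}[g+Hp]\le2\omega.\tag{13}$$

**Step 2: the pessimistic policy.** Use the same identity along $\pi^-$, now with (9) and (12). Lemma C.2 applies with $X=-X^-$, $a=\Delta+Hp$ and $b=\frac12H\ell\xi$. Together with (2), this proves (6).

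**Step 3: arbitrary policies.** For every $z=(x,a)$,

$$X^+(x)+\Delta_z=g_z+(Q^+-Q^*)(z),\qquad X^-(x)\le\Delta_z+(Q^*-Q^-)(z).$$

By (10) and (12),

$$\pm(Q^\pm-Q^*)(z)\le(1-p_z)\Big[P_zX^\pm+\frac{s_z^2(X^\pm)}{72H}\Big]+6u_z.\tag{14}$$

Lemma C.2 and (2) now give, for every Markov policy and by linearity for every mixture,

$$X^+(x_1)+J^\pi[\Delta]+\text{Sub-opt}(\pi)\lesssim J^\pi[g+u],\qquad X^-(x_1)\lesssim J^\pi[\Delta+u].\tag{15}$$

Taking $\pi=\pi^*$ proves (7). Since $g=0$ along $\pi^+$, taking $\pi=\pi^+$ gives

$$\omega+\text{Sub-opt}(\pi^+)\lesssim J^{\pi^+}[u].\tag{16}$$

**Step 4: the probe.** Let $q=\hat J^{\pi^*}[p]$. We have $q\ge1/N$ and $\omega\le10H$, and (13) gives $Hq\le2\omega$. So the grid contains some $\gamma'\in[4\omega/q,8\omega/q]$. By the optimality of $\pi^{\gamma'}$ and (13),

$$\gamma'\hat J^{\pi^{\gamma'}}[p]-\hat J^{\pi^{\gamma'}}[g]\ge\gamma'q-2\omega\ge\gamma'q/2.$$

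Thus $\hat J^{\pi^{\gamma'}}[p]$ is at least $q/2$ and at least $\hat J^{\pi^{\gamma'}}[g]/\gamma'$. The selected $\gamma$ therefore satisfies

$$\vartheta_\gamma\hat J^{\pi^\gamma}[p]\ge\vartheta_{\gamma'}\hat J^{\pi^{\gamma'}}[p]\ge\min\{q/2,\ \omega/\gamma'\}\ge q/8.$$

Along $\pi^\gamma$, the function $X=H\hat J^{\pi^\gamma}[p]$ obeys $X(x)=Hp_z+(1-p_z)\hat P_zX$. The function $X=-\hat J^{\pi^\gamma}[g]$ obeys $X(x)+g_z=(1-p_z)\hat P_zX$. Applying (12) and Lemma C.2 to each gives

$$\hat J^{\pi^\gamma}[p]\lesssim J^{\pi^\gamma}[p+\ell\xi],\qquad J^{\pi^\gamma}[g]\lesssim\hat J^{\pi^\gamma}[g]+J^{\pi^\gamma}[u].$$

Multiply by $\vartheta_\gamma$, and recall that $g=0$ along $\pi^+$. We obtain

$$q\lesssim J^{\pi^\circ}[p+\ell\xi],\qquad J^{\pi^\circ}[g]\lesssim\omega+J^{\pi^\circ}[u].\tag{17}$$

Now (5) follows from (6), (15), (16) and (17).

**Step 5: the error along the optimal policy.** Along $\pi^*$ we have $X^-(x)\le(Q^*-Q^-)(z)$. So (10), (11) and Lemma C.2 give $X^-(x_1)\lesssim\hat J^{\pi^*}[\sigma\sqrt\ell+Hp]$.

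We claim that $\sigma_z\sqrt{\ell_z}\le c_z+\eta p_z$. If $p_z=1$, this holds because $\sigma_z\le H\le\eta$. Otherwise $p_z=w_z\ell_z$, and the claim follows from $\ell_z\le\ell_z^0$ and AM–GM. Hence $X^-(x_1)\lesssim\hat J^{\pi^*}[c]+\eta q$.

Along $\pi^*$ we also have $-F(x)+c_z=P_z(-F)\le(1-p_z)P_z(-F)$. When $p_z<1$, (4) for $F$ gives $P_z(-F)\le\mathcal T_z(-F)+2\kappa H\ell_z$. By (11), Lemma C.2 applies with $X=-F$, $a=c$ and $b=Hp$. It yields $\hat J^{\pi^*}[c]\le2F(x_1)+3Hq$. Together with (17), this proves (8). ∎

### C.4 Summing over Blocks

Let $D_w\ge D$ be defined like $D$, with the term of $z$ multiplied by $w_z$.

**Proposition C.5.** *For any fixed weights, with probability $1-O(\delta)$, we have $\text{Regret}(N_1)\lesssim L^4(W+HD_w)$ and*

$$\text{Sub-opt}(\hat\pi)\lesssim J_1^{\pi^*}[\sigma\sqrt\ell+Hp],\tag{18}$$

$$\text{Sub-opt}(\hat\pi)\lesssim L^4\min_{\eta\ge H}\bigg\{\sum_zd^*(z)\min\Big\{\frac{\sigma_z}{\sqrt{n_\rho(z)}},\frac{\sigma_z^2}{\eta w_z}\Big\}+\frac{\eta(D_w+1)}{N_1}\bigg\}.\tag{19}$$

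*The right side of (18) is evaluated in block 1.*

*Proof.* Fix $\eta$ to be the minimizer in (19), which is deterministic. Let $\mu$ be the uniform mixture of the policies played. Then $M_T(z)\le N_1d^\mu(z)$. For each $z$, comparison with an integral gives

$$\sum_t\frac{m_t}{\sqrt{n_\rho+M_t}}\le\frac{2M_T}{\sqrt{n_\rho+M_T}},\qquad\sum_t\frac{m_t}{n_\rho+M_t}\le\log\Big(1+\frac{M_T}{n_\rho}\Big)\le\frac{2LM_T}{n_\rho+M_T}.$$

Both right sides increase with $M_T$. By Lemma C.3(4),

$$\sum_{t,z}m_t\sigma_z\sqrt{\ell_{t,z}}\lesssim\sqrt L\,W,\qquad\sum_{t,z}m_tp_{t,z}\lesssim L^2D_w,\qquad\max_z\sum_tm_t\ell_{t,z}\lesssim L^2\min\{1,D\}.$$

In particular, $K+1\lesssim L^2(D_w+1)$. By Lemma C.3(3), for a large enough $C_1$,

$$\sum_{t,z}m_t\ell_{t,z}\xi_z\le C_1L^2(K+1)\min\{1,D\}\lesssim L^4D_w.\tag{20}$$

Summing (5) over the blocks proves the regret bound.

By (6) and (20), each output candidate has gap at most $2(V^*(x_1)-\text{its score})$. For the first candidate, we use that $\xi=0$ is allowed in block 1. The candidate with the higher score therefore has gap at most

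$$2\min\Big\{X_1^-(x_1),\ \frac1T\sum_tX_t^-(x_1)+\frac{C_1L^2H(K+1)}T\Big\}.$$

The first entry and (7) give (18). The second entry, (8), (20) and $\ell^0_z\lesssim L/n_\rho(z)$ give (19). ∎

### C.5 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Here $p=\ell$ and $D_w=D$, so Proposition C.5 gives the regret bound.

Fix $G$, and let $q_G=J_1^{\pi^*}[p\,\mathbf 1_{G^c}]$. This is the probability of a cut outside $G$, so $q_G\le\alpha_G$. By (18) and Cauchy–Schwarz,

$$\text{Sub-opt}(\hat\pi)\lesssim L\,\mathrm{Off}(G)+\sqrt{v_Gq_G}+Hq_G.$$

This proves the claim if $\alpha_G\le D/N_1$.

It also proves the claim if $D\le\frac12$. In that case $N_1d^*(z)\le n_\rho(z)$ for all $z$, so $q_G\lesssim L\sum_zd^*(z)/n_\rho(z)\le2LD/N_1$.

In the remaining case, $m_G=D/N_1$ and $D+1\le3D$. Apply (19) with $\eta=H+\sqrt{v_G/m_G}$. Use the first entry of the inner minimum on $G$, and the second outside $G$. ∎

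**Proof of Corollary 4.2.** Cauchy–Schwarz and Lemma C.1(b) give $W\le H\sqrt{3DN_1}$. If $D\le N_1$, then $HD\le H\sqrt{DN_1}$. Otherwise the trivial regret bound $HN_1$ suffices.

Applying Lemma C.1(b) from the first exit from $G$ gives $v_G\le H^2\alpha_G$. Since $\pi^*$ uses at most $SH$ pairs,

$$\mathrm{Off}(G)\le H\sqrt{HSC_G/N_0}+H\cdot HSC_G/N_0.\tag{21}$$

The second term is at most the first unless the first exceeds $H$, and in that case the claim is trivial.

For the last statement, split the sums defining $D$ and $W$ at $B$. On $B$, they are at most $|B|$ and $H\sqrt{3\alpha|B|N_1}$, by Lemma C.1(b) applied from the first entry into $B$.

Outside $B$, the sum defining $D$ is at most $N_1\sum_{z\notin B}d^\mu(z)/n_\rho(z)$. This linear function is maximized by a deterministic policy, so it is at most $HSC_{\rm all}N_1/N_0$. The argument of the first paragraph then applies to this part. ∎

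### C.6 Proof of Theorem 4.3

**The weights.** On the reserved half of $\mathcal D_0$, run the initialization and the first planning step with unit weights. Define

$$k_z=H^2\lambda+\mathbf 1\{n_z^0>\lambda\}\,n^0_z\,\hat s_z^2(r+V^-),\qquad w_z=1+SAH\,\frac{k_z}{\sum_{z'}k_{z'}}.$$

Halving $N_0$ changes $n_\rho$ and $W$ only by constant factors. Until the last paragraph, $X^-$, $\ell$ and $u=\sigma\sqrt\ell+H\ell$ refer to this preliminary run.

If $n^0_z>\lambda$, then (4) gives $|\hat s_z(r+V^-)-\sigma_z|\le s_z(X^-)+H\sqrt{\ell_z}$. If $n_z^0\le\lambda$, then $n_\rho(z)\lesssim\lambda$. In both cases, Lemma C.3(1) yields

$$k_z\lesssim H^2\lambda+N_0d^\rho(z)\big(\sigma_z^2+s_z^2(X^-)\big),\qquad\sigma_z^2\lesssim\frac{k_z}{n_\rho(z)}+s_z^2(X^-).\tag{22}$$

By (14) and $X^-\ge0$, every $z=(x,a)$ satisfies

$$X^-(x)+\frac{s_z^2(X^-)}{72H}\le P_zX^-+\frac{s_z^2(X^-)}{36H}+\Delta_z+6u_z.\tag{23}$$

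**The normalization.** Apply Lemma C.2 to (23) along $\rho$, with no stopping. Since $N_0\ge SAH$, we have $\sum_zd^\rho(z)\ell_z\lesssim L$, and hence $\sum_zd^\rho(z)u_z\lesssim LH$. The lemma gives $\sum_zd^\rho(z)s_z^2(X^-)\lesssim LH^2$. By (22), $\sum_zk_z\lesssim LH^2N_0$, and so

$$\frac{\sigma_z^2}{w_z}\lesssim\frac{LH^2N_0}{SAH\,n_\rho(z)}+s_z^2(X^-).\tag{24}$$

**The weighted variance.** We sum $\sigma_z^2/w_z$ along $\pi^*$. From the first exit from $G$ onward, the expected sum is at most $H^2\alpha_G$. Before the exit we use (24), whose first term contributes at most $LH^2C_G/A$.

For the second term, apply Lemma C.2 along $\pi^*$ with stopping probabilities $\mathbf 1_{G^c}$. Use (23) on $G$, and take $a=0$ and $b=6H$ outside $G$. This bounds the contribution by a constant times $LH\,\mathrm{Off}(G)+H^2\alpha_G$. By (21) and $N_0\ge HSA^2$, we have $\mathrm{Off}(G)\le2HC_G/A$. Altogether,

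$$\sum_zd^*(z)\frac{\sigma_z^2}{w_z}\lesssim LH^2\Big(\frac{C_G}A+\alpha_G\Big).$$

**The main run.** The weights are independent of the data used in the main run, and $D_w\le\sum_zw_z\le2SAH$. Proposition C.5 gives the regret bound. Optimizing $\eta$ in (19) gives

$$\text{Sub-opt}(\hat\pi)=\tilde O\bigg(H\sqrt{\Big(\frac{C_G}A+\alpha_G\Big)\frac{SAH}{N_1}}+\frac{H^2SA}{N_1}\bigg).$$

Since $N_1\ge HSA^2$, the last term is at most $\sqrt{H^3S/N_1}$. Finally, $N_1\ge(N_0+N_1)/2$. ∎

### C.7 Proof of Corollary 4.4

Condition (1) follows from the confidence ellipsoid, Jensen's inequality and the monotonicity of $\Lambda_t$.

Split $\mathbb E_{\pi^*}\phi$ according to whether $x\in G$, and apply Cauchy–Schwarz to the part outside $G$. This shows that $\pi^*$ is $(b,\Pr(x\notin G))$-covered, with $b=\beta\|\mathbb E_{\pi^*}[\phi\mathbf 1\{x\in G\}]\|_{\Lambda_1^{-1}}$.

The observed features satisfy

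$$\|\phi_t\|^2_{\Lambda_t^{-1}}\le2\log\big(1+\|\phi_t\|_{\Lambda_t^{-1}}^2\big)=2\log(\det\Lambda_{t+1}/\det\Lambda_t).$$

By (3), $\Gamma\lesssim\beta^2d_{\rm res}$. Apply Theorems 3.1 and 3.2. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Step 1: under-sampled actions.** Fix a cell $c$. Put $m=N_1\nu_c$, $n_a=N_0\nu_c\rho(a|c)$ and

$$e_c=\max_\mu\sum_a\frac{\mu_a}{\sqrt{1+n_a+m\mu_a}}\in(0,1],$$

where $\mu$ ranges over distributions on actions. The maximum in part (a) equals $\sum_c\nu_ce_c$.

Let $\bar n=4/e_c^2$ and $B=\{a:1+n_a\le\bar n\}$. Splitting the sum at $B$ gives $e_c\le e_c/2+\sqrt{|B|/m}$. So $B$ is nonempty and $m\le\bar n|B|$. (Cells with $\nu_c=0$ may be ignored.)

Choose a reference action $a_0$, outside $B$ if possible. Put $B'=B\setminus\{a_0\}$. Since $A\ge2$, we have $|B'|\ge|B|/2$.

**Step 2: testing.** Let $\epsilon=e_c/20$. Draw the parameters of the cells independently from the following prior. With probability $\frac12$, use the *null*, in which $\theta_{c,a_0}=\epsilon$ and all other entries are zero. Otherwise, also set $\theta_{c,j}=2\epsilon$ for a uniformly random $j\in B'$.

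Condition on the other cells. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of all the data under the null and under alternative $j$. Let $m_j$ be the expected number of online plays of $(c,j)$ under $\mathbb P_0$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12(n_j+m_j)\log(1-16\epsilon^2)\le16\epsilon^2(n_j+m_j).$$

Since $\sum_jm_j\le m$, the average over $j\in B'$ is at most $48\epsilon^2\bar n=0.48$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $\frac12$.

Under the null, every action other than $a_0$ loses $\epsilon$ in the probability of reaching the good state. Under an alternative, $a_0$ loses $\epsilon$. So the output policy's expected loss in this cell is at least $\frac\epsilon2(1-\frac12)=e_c/80$.

The good state is worth at least $H/4$. Summing over cells gives a Bayes gap of at least $\frac H{320}\sum_c\nu_ce_c$. For the regret, apply this to the uniform mixture of the policies played. This proves (a).

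**Step 3: prescribed parameters.** Let $M$ be the number of cells, so that $M(A-1)\ge SAH/24\ge D_0$. Set $\nu_c=\alpha/M$, and let $\rho$ be uniform outside the cells. In each cell, choose $\rho$ so that $n_a=N_1\alpha/D_0$ for all $a\ge2$, and give action $1$ the remaining probability. This is possible for large $N_0$.

Then $\alpha_G=\alpha$. Also $C_G\le2A$, because all transition probabilities out of cells lie in $[0.4,0.6]$. The cell actions $a\ge2$ contribute at most $D_0$ to $D$. The contribution of all other pairs tends to zero as $N_0\to\infty$, uniformly over the family.

Taking $\mu$ uniform on the actions $a\ge2$ gives $e_c\ge(1+2N_1\alpha/D_0)^{-1/2}$. Since $320\sqrt3<600$, part (b) follows. ∎

### D.2 Proof of Theorem 5.2

Let $\alpha=1/(4\sqrt{N_1})$. At $x_1$, action $1$ leads to a state $y$ with probability $\alpha$, and to a state $o$ otherwise. Action $2$ always leads to $o$. At $y$, action $1$ pays $\frac12$ and action $2$ pays $\theta\in\{0,1\}$. All other rewards are zero.

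The behavior policy plays action $1$ at $x_1$ and at $y$, and is uniform at $o$. The law of $\mathcal D_0$ therefore does not depend on $\theta$.

For large $N_1$, the following event has probability at least $\frac12$: the empirical probability of $y$ is at most $3\alpha/2$, and both actions at $o$ have at least $N_0/4$ samples. On this event, the optimistic index of any policy that starts with action $1$ is at most

$$\frac\beta{\sqrt{N_0}}+\frac{3\alpha}2(1+\beta)+\frac{2\beta}{\sqrt{N_0}}\le\frac{3\beta}{4\sqrt{N_1}}+\frac{3\beta}{N_1}<\frac\beta{\sqrt{N_1}}.$$

This remains true as long as action $1$ is not played at $x_1$. A policy that starts with action $2$ has index at least $\beta/\sqrt{N_1}$ throughout the run. By induction, the algorithm always starts with action $2$, and it never observes $\theta$.

Averaged over a uniform $\theta$, any output then has value at most $\alpha/2$, whereas the optimal value averages $3\alpha/4$. So for one value of $\theta$, the expected gap is at least $\frac12\cdot\frac\alpha4=N_1^{-1/2}/32$.

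For Algorithm 2, let $G$ contain every pair except $(y,2)$. Then $C_G\le2$, $\alpha_G\le\alpha$ and $D\le8$. Corollary 4.2 with $\delta=1/N_1$ gives expected regret $\tilde O(\sqrt{N_1})$ and expected gap $\tilde O(N_0^{-1/2}+\sqrt{\alpha/N_1})=\tilde O(N_1^{-3/4})$. ∎
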